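# The Label Complexity of Batch Mode Sparse Active Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the sparseland model, data lie on $C$ pairwise disjoint subspaces of dimension at most $r$, one for each class. We determine how many labels a batch mode learner needs in order to classify an arbitrary pool of such data without error. Sequential queries need at most $Cr$ labels, while the bound previously available for one batch is exponential in $\min(C,r)$. We prove that the true cost of one batch is quasi-polynomial, namely $r^{(1+o(1))\log_2 C}$. With $T$ batches the exponent is divided by $T$, up to polynomial factors. Hence $\Theta(\log\min(C,r))$ batches are necessary and sufficient for a polynomial label budget. We also give a polynomial-time algorithm that selects a single batch of quasi-polynomial size. The upper bounds need no assumption on angles, class sizes or general position, and they do not depend on the size of the pool.**

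***Keywords*-batch mode active learning; sparse classification; union of subspaces; label complexity; radial isotropic position**

## I. Introduction

Sparse classification assumes that the samples of each class lie on a low-dimensional subspace [16]. Once the labeled samples span every class subspace, the nearest subspace (NS) classifier makes no mistakes. A learner that asks for one label at a time reaches this state with at most one label per dimension.

Shi and Zhao [13] proposed *batch mode sparse active learning* (BMSAL), in which all samples to be labeled are chosen at once. They assume only that the class subspaces are disjoint and low-dimensional, and they study score functions for choosing the batch. Their guarantees concern the values of these scores. The question behind their framework remains: how large must the batch be for the classifier to be correct?

Earlier work gives answers under stronger assumptions. For *independent* subspaces any basis of the pool suffices, and You et al. [17] analyze exemplar selection in this case. Subspace clustering uses no labels, but it needs conditions on angles and on the spread of the samples [7, 14], or samples in general position [15]. The active method of [12] is sequential. For arbitrary pools, the best bound we know follows from the polynomial method of [15] and of Dao et al. [6]. It gives a batch of $\binom{C+r}{r}$ samples, which is about $4^r$ when $C=r$.

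### A. Challenges and Contributions

Let $Q_T(C,r)$ be the worst-case number of labels needed with $T$ batches. Logarithms are in base 2 unless marked otherwise. There are three difficulties.

- **Ambiguity.** A pool can fit the model in many ways, and the batch is chosen before any of them is ruled out. We show that some batch of at most $Cr^{\log C}$ samples works for all of them (Theorem 1).
- **Time.** That proof uses labelings which we do not know how to find efficiently. We give a polynomial-time algorithm that avoids them and selects $C^{O(\log^2 r+\log C)}$ samples (Theorem 2).
- **Adaptivity.** More batches should save labels. Theorems 3 and 4 measure the saving:

$$\frac{r^{\gamma/T}}{2(C+1)^2}\;\le\; Q_T(C,r)\;\le\;(T+3)\left\lceil Cr\cdot r^{(\log C-1)/T}\right\rceil,\qquad \gamma=\log C-O(\log\log\log C). \tag{1}$$

Section II fixes the model. Section III proves the upper bounds, and Section IV constructs the data sets for the lower bound. Section V states what remains open. The submodularity statements of [13] are not used.

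## II. Sparse Representation and Label Complexity

### A. The Sparseland Model

Fix integers $C,r\ge2$. A *pool* $\mathcal S$ is a set of $n$ nonzero vectors in $\mathbb R^d$. For a labeling $y:\mathcal S\to\{1,\dots,C\}$, let $\mathcal L_c$ be the span of class $c$. Empty classes are allowed. We call $y$ *admissible* if

$$\dim\mathcal L_c\le r\quad\text{and}\quad \mathcal L_c\cap\mathcal L_{c'}=\{0\}\quad\text{for all }c\ne c'.$$

The learner sees $\mathcal S$, and an unknown admissible labeling is fixed in advance. The learner queries at most $T$ batches, each of which may depend on earlier answers. We define $Q_T(C,r)$ as the least total budget with which a randomized learner outputs all of $y$ with probability at least $3/4$, for every pool and every admissible $y$.

A batch $\mathcal D\subseteq\mathcal S$ is *universal* if its points of class $c$ span $\mathcal L_c$, for every admissible $y$ and every $c$. Each sample lies in exactly one $\mathcal L_c$. The NS classifier trained on a universal batch is therefore correct on the whole pool.

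A set $A\subseteq\mathcal S$ is *pure* if every admissible labeling is constant on it. By disjointness, every set of rank one is pure.

| Symbol | Meaning |
|---|---|
| $C$, $r$ | number of classes; bound on their dimensions |
| $\mathcal S$, $\mathcal D$ | pool; selected batch |
| $\operatorname{rk}A$ | dimension of the span of $A$ |
| $\operatorname{dens}A$ | size of a nonempty set $A$ divided by its rank |
| $w(A)$ | sum of the weights $w_b$ over $b\in A$ |

Table I. Notation

### B. Two Baselines

**Single Mode:** Call a sample *settled* if it lies in the span of queried samples that share a label. By disjointness it has that label too. Querying an unsettled sample raises the dimension of one known class span, so $Cr$ sequential queries suffice.

**Polynomial Method:** The following adapts the proof of [6, Theorem 9]. Map the pool generically and linearly to $\mathbb R^{r+1}$. Choose $\mathcal D$ so that its $C$-th tensor powers form a basis for the span of the tensor powers of all samples. Then $|\mathcal D|\le\binom{C+r}{r}$. If a sample $x$ were unsettled after querying $\mathcal D$, a product of $C$ linear forms would vanish on $\mathcal D$ but not at $x$, which is impossible.

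For coverings by subspaces that may intersect, this dimension count is tight [6, Example 4]. Our improvement comes from disjointness.

## III. The Proposed Approach

### A. Small Universal Batches

Inside any subspace, at most one class can occupy more than half of the dimension. This limits how far ambiguity can be nested. An induction on rank, without this halving, appears in [6, Theorem 18].

**Theorem 1.** *Every pool that has an admissible labeling has a universal batch of size at most $Cr^{\log C}$.*

*Proof:* Put $p=\log C\ge1$. We claim that every $A\subseteq\mathcal S$ of rank $\rho\ge1$ can be partitioned into pure sets whose ranks sum to at most $\rho^p$. We use induction on $\rho$. The claim is immediate if $A$ is pure.

Otherwise, split $A$ by an admissible labeling that is not constant on it. Let the parts have ranks $\rho_1\ge\dots\ge\rho_C$. Then $\rho_2\ge1$, and disjointness gives $\rho_1+\rho_2\le\rho$. So the induction hypothesis applies to every nonempty part. The total rank of the resulting pure sets is at most

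$$\rho_1^p+(2^p-1)\rho_2^p\le(\rho_1+\rho_2)^p\le\rho^p.$$

The first inequality holds because $(t+\rho_2)^p-t^p$ is nondecreasing in $t$ and equals $(2^p-1)\rho_2^p$ at $t=\rho_2$.

Apply the claim to each class of one admissible labeling, and let $\mathcal D$ consist of a basis of each pure set obtained. Under any admissible labeling, every class is a union of these pure sets. Hence $\mathcal D$ is universal. ■

### B. Algorithm with a Quasi-Polynomial Batch

Suppose a pure set is linearly dependent. Then one of its points can be discarded without changing any class span under any admissible labeling. Our algorithm finds such a set whenever the pool is large.

The basic tool is a known alternative: a weighted set either has an overloaded subset or can be placed in approximate radial isotropic position [2, 8, 10]. Fix $\epsilon=1/20$.

**Lemma 1.** [5, 9] *Let $A$ be a set of nonzero rational vectors with rational weights $w\ge0$, not all zero. In deterministic polynomial time one can do the following.*

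- *If some $B\subseteq A$ has $w(B)>\operatorname{rk}B$, find such a set.*
- *Otherwise, compute the numbers $\langle u_a,u_b\rangle^2$ for unit vectors $u_b=Rb/\|Rb\|$, $b\in\operatorname{supp}w$, where $R$ is a linear map and*

$$\sum_b w_b\,u_bu_b^T\preceq(1+\epsilon)I. \tag{2}$$

*Proof:* Restrict to the support of $w$ and work in its span. The first task is to minimize the submodular function $\operatorname{rk}B-w(B)$, which takes polynomial time [9].

If the minimum is nonnegative, raise the weights one at a time as far as the rank constraints allow, again by submodular minimization. This gives a polymatroid base $v\ge w$. That is, $v(B)\le\operatorname{rk}B$ for all $B$, with equality for the whole support.

For such $v$, the algorithm of [5, Theorem 2.4] finds $z>0$ in polynomial time with $\|\tau-v\|_2\le\epsilon/|A|$. Here $\tau_b=z_b\,b^TM^{-1}b$ and $M=\sum_b z_b\,bb^T$. Take $R=M^{-1/2}$. Then $\sum_b\tau_bu_bu_b^T=I$, and (2) follows. The squared inner products are rational functions of the entries of $M^{-1}$. ■

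Hardt and Moitra [10] use this alternative to find a subspace holding more than its proportional share of the points. We must detect a class that may hold only $1/C$ of its share. Tensor methods pass the proportional threshold when the other points are randomly perturbed [3], but our pools are arbitrary.

We instead alternate Lemma 1 with a reweighting around a random pivot. Reweighting by squared linear forms is also used in sum-of-squares rounding [1].

---
**Algorithm 1** Probe

**Input:** a set $A$ of $N$ samples, of rank $\rho\ge2$

1. Set $h=\min\{r,\rho/2\}$, $\kappa=3h/2$, $\ell=\lceil\log_{5/4}C\rceil+3$, and $w_b=\kappa/N$ for all $b\in A$.
2. Repeat $\ell$ times:
   - If $w=0$, **fail**.
   - Apply Lemma 1. If it finds a set $B$, **return** $B$.
   - Draw a pivot $a$ with probability $w_a/w(A)$.
   - Replace each positive $w_b$ by $\frac{\kappa}{1+\epsilon}\langle u_a,u_b\rangle^2w_b$, rounded down to a multiple of $\epsilon/N^2$.
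3. **Fail**.
---

The rounding keeps bit lengths polynomial. Call $A$ *balanced* if none of its nonempty subsets has larger density.

**Lemma 2.** *If $A$ is balanced and not pure, then it has a nonempty subset $F$ of rank $\sigma\le h$ with $|F|/N\ge\sigma/(2Ch)$.*

*Proof:* Split $A$ by an admissible labeling that is not constant on it. If $h=r$, take for $F$ the part with the most points.

Otherwise $h=\rho/2$. Let $\rho_1<\rho$ be the largest rank of a part. Since $A$ is balanced, this part has at most $N\rho_1/\rho$ points. Some other part $F$ therefore satisfies $|F|/N\ge(\rho-\rho_1)/(C\rho)$. By disjointness its rank is at most $\min\{\rho_1,\rho-\rho_1\}$, which gives both conclusions. ■

**Lemma 3.** *Algorithm 1 has the following properties.*

*(a) Every returned set satisfies $\operatorname{rk}B<\kappa$ and $\operatorname{dens}B>\kappa^{-\ell}\operatorname{dens}A$.*

*(b) If $A$ is balanced and not pure, a set is returned with probability at least $(40Cr)^{-\ell}$.*

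*Proof:* (a) Initially $w(A)=\kappa$. Evaluating (2) at $u_a$ shows that $w(A)\le\kappa$ after each update. An update multiplies each weight by at most $\kappa$, so $w_b\le\kappa^\ell/N$ whenever Lemma 1 is applied. Thus

$$\operatorname{rk}B<w(B)\le\min\{\kappa,\;|B|\kappa^\ell/N\}.$$

Since $N\ge\operatorname{dens}A$, this proves (a).

(b) Take $F$ from Lemma 2. Initially

$$w(F)\ge\max\{3\sigma/(4C),\;1/N\}. \tag{3}$$

Consider an iteration in which (3) holds and no set is returned. The pivot lies in $F$ with probability at least $w(F)/\kappa\ge\sigma/(2Cr)$.

The matrix

$$\Sigma=\frac1{w(F)}\sum_{b\in F}w_b\,u_bu_b^T$$

is positive semidefinite, has trace one and has rank at most $\sigma$. Given $a\in F$, the variable $Z=u_a^T\Sigma u_a$ lies in $[0,1]$ and has mean $\operatorname{tr}\Sigma^2\ge1/\sigma$. Hence $Z\ge(1-\epsilon)/\sigma$ with conditional probability at least $\epsilon/\sigma$.

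Call the iteration *good* if $a\in F$ and $Z\ge(1-\epsilon)/\sigma$. This has probability at least $1/(40Cr)$. After a good iteration, the new weight of $F$ is at least

$$\frac{\kappa Z}{1+\epsilon}\,w(F)-\frac{\epsilon}{N}\;\ge\;\left(\frac32\cdot\frac{19}{21}-\frac1{20}\right)w(F)\;\ge\;\frac54\,w(F).$$

In particular, (3) is preserved. After $\ell-1$ good iterations,

$$w(F)\ge\frac{25C}{16}\cdot\frac{3\sigma}{4C}>\sigma.$$

The next application of Lemma 1 must then return a set. ■

Repeated failure of Algorithm 1 is therefore evidence of purity, while success lowers the rank at a bounded cost in density. For a failure probability $\delta\in(0,1)$, define

$$H=\lceil\log_{4/3}(2r)\rceil,\qquad k^*=\max\{Cr(2r)^{\ell H},\,(40Cr)^\ell\},\qquad J=\lceil(40Cr)^\ell\ln(nH/\delta)\rceil.$$

---
**Algorithm 2** Selecting a Universal Batch

**Input:** $\mathcal S,C,r,\delta$

1. Set $\mathcal D=\mathcal S$.
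2. If $|\mathcal D|\le k^*$, **return** $\mathcal D$. Otherwise let $A$ be a densest subset of $\mathcal D$.
3. If $\operatorname{rk}A\ge2$, run Algorithm 1 on $A$ independently up to $J$ times. If a run returns $B$, replace $A$ by a densest subset of $B$ and repeat this step.
4. Delete from $\mathcal D$ one point of $A$ that lies in the span of the other points of $A$. Go to step 2.
---

**Theorem 2.** *Let $\mathcal S$ be a rational pool that has an admissible labeling. Algorithm 2 runs in time polynomial in the input length and $\log(1/\delta)$. It returns at most $k^*=C^{O(\log^2r+\log C)}$ samples, and they form a universal batch with probability at least $1-\delta$.*

*Proof:* We first check that step 4 is always possible. By Lemma 3(a), after $i\ge1$ replacements in step 3 the rank of $A$ is below $2r(3/4)^i$. So fewer than $H$ replacements occur before each deletion. Each divides the density by at most $(2r)^\ell$. Since $\operatorname{rk}\mathcal S\le Cr$, the density in step 2 exceeds $(2r)^{\ell H}$. Hence $\operatorname{dens}A>1$ in step 4, and $A$ is dependent.

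Every set tested in step 3 is balanced, and at most $nH$ sets are tested. By Lemma 3(b), a set that is not pure survives its $J$ runs with probability at most $\delta/(nH)$. With probability at least $1-\delta$, every deletion is therefore made from a pure set. Such deletions preserve all class spans under all admissible labelings.

A densest subset is found by minimizing $\theta\operatorname{rk}B-|B|$ for the polynomially many possible densities $\theta$. Finally, step 3 is reached only if $n>k^*\ge(40Cr)^\ell$, and then $J$ is polynomially bounded. ■

### C. Savings from Further Batches

The next lemma applies Clarkson's sampling argument [4]. A similar argument is used for active learning in [11].

**Lemma 4.** *Suppose we are given a universal batch $\mathcal D$ of size at most $K$, where $K\ge Cr$. Put $k=\lceil Cr(K/(Cr))^{1/T}\rceil$. Then $T$ batches and $(T+3)k$ labels recover $y$ with probability at least $3/4$, in polynomial time.*

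*Proof:* In each of the first $T-1$ batches, query $k$ uniformly random unsettled points of $\mathcal D$. If at most $k$ remain, query them all.

Suppose $N>k$ points are unsettled, and draw $k+1$ distinct ones in random order. The last stays unsettled after the first $k$ are queried only if it lies outside the span of the other drawn points of its class. Each class has at most $r$ drawn points with this property. By symmetry, the probability is at most $Cr/(k+1)$. So at most $NCr/k$ points remain unsettled in expectation.

After $T-1$ batches the expected number is at most $K(Cr/k)^{T-1}\le k$. With probability at least $3/4$, at most $4k$ points remain, and the last batch queries them. All labels on $\mathcal D$ are then known, and they determine $y$. ■

**Theorem 3.** *For every $T\ge1$,*

$$Q_T(C,r)\le(T+3)\left\lceil Cr\cdot r^{(\log C-1)/T}\right\rceil.$$

*Moreover, for some $T=O(\log C\,(\log^2r+\log C))$, a polynomial-time learner recovers $y$ on rational pools from $T$ batches and $O(TCr)$ labels, with probability at least $3/4-\delta$.*

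*Proof:* For the first statement, combine Lemma 4 with Theorem 1. For the second, combine it with Theorem 2 and take $T=\lceil\log k^*\rceil$, so that $k\le2Cr$. ■

## IV. Hard Data Sets

### A. Construction

We arrange the samples in a tree so that any one of them can carry a label which the others do not reveal. Each level multiplies the number of samples by about $C/j$ and the dimension by slightly more than two. Labels are reused every $j$ levels.

Fix an integer $1\le j\le C$ and put

$$q=\lfloor C/j\rfloor+1,\qquad\lambda=2+2^{1-j},\qquad m=\lfloor\log_\lambda(r/2)\rfloor.$$

Let $d_i=1$ for $i\le0$, and let $d_i=2d_{i-1}+d_{i-j}$ for $i\ge1$. Then $d_i\le2\lambda^i$ for all $i\ge0$. Indeed, $d_i=2^{i+1}-1$ for $0\le i\le j$. For larger $i$, induction gives $d_i\le2\lambda^{i-1}(2+\lambda^{1-j})\le2\lambda^i$. In particular, $d_m\le r$.

**Samples:** Start from $\mathcal S_0=\{1\}\subset\mathbb R$ and define

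$$\mathcal S_i=\bigcup_{a\in\mathbb Z_q}M_{i,a}\,\mathcal S_{i-1},$$

where each $M_{i,a}$ is a $d_i\times d_{i-1}$ matrix. A point of $\mathcal S_i$ has an address $(b_i,\dots,b_1)\in\mathbb Z_q^i$, and we call $b_t$ its digit at level $t$.

A *cell* of $\mathcal S_{i-1}$ is the set of its points with prescribed digits at all levels greater than $i-j$. A cell has rank at most $d_{i-j}$. We choose injective matrices $M_{i,a}$ satisfying two conditions.

1. For $a\ne a'$, the sum $\operatorname{im}M_{i,a}+\operatorname{im}M_{i,a'}$ is direct.
2. For distinct $a,a',a''$ and the span $W$ of any cell, the sum $\operatorname{im}M_{i,a}+\operatorname{im}M_{i,a'}+M_{i,a''}W$ is direct.

There are finitely many requirements. Each can be met on its own, because $d_i=2d_{i-1}+d_{i-j}$. Each therefore holds outside the zero set of a nonzero polynomial in the matrix entries. So all can be met together, even with positive integer entries.

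By condition 1, different addresses give nonparallel points. The pool is $\mathcal S_m$. After rescaling, its samples are nonnegative unit vectors, as assumed in [13].

**Labels:** Since $j(q-1)\le C$, we may identify $\mathbb Z_j\times(\mathbb Z_q\setminus\{0\})$ with a subset of the labels. Fix a point $x$ and any label $z$, and define $y_{x,z}(x)=z$. For $b\ne x$, let $i$ be the highest level at which their digits differ, and define

$$y_{x,z}(b)=(i\bmod j,\;b_i-x_i).$$

**Lemma 5.** *Every labeling $y_{x,z}$ is admissible.*

*Proof:* All dimensions are at most $d_m\le r$. We prove disjointness by induction on $i$, for the labeling of $\mathcal S_i$ defined by $(x_i,\dots,x_1)$ and $z$. The case $i=0$ is trivial.

Let $\mathcal L_c$ and $\mathcal L'_c$ be the class spans in $\mathcal S_{i-1}$ and $\mathcal S_i$, and write $M=M_{i,x_i}$. Call a label *active* if it has the form $(i\bmod j,\,e)$, and in that case put $a(c)=x_i+e$. Then

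$$\mathcal L'_c\subseteq\operatorname{im}M_{i,a(c)}+M\mathcal L_c\quad\text{if $c$ is active},\qquad\mathcal L'_c=M\mathcal L_c\quad\text{otherwise}.$$

It suffices to show, for $c\ne c'$, that

$$\mathcal L'_c\cap\mathcal L'_{c'}\subseteq M(\mathcal L_c\cap\mathcal L_{c'}). \tag{4}$$

If neither label is active, (4) follows from the injectivity of $M$. If exactly one is active, it follows from condition 1.

Suppose both are active. A point of $\mathcal S_{i-1}$ with an active label either is the distinguished point, or has its highest differing digit at a level congruent to $i$ modulo $j$. Such a level is at most $i-j$. So all these points lie in the cell of the distinguished point. Hence $\mathcal L_c$ and $\mathcal L_{c'}$ lie in the span $W$ of that cell, and condition 2 gives (4). ■

### B. The Lower Bound

The argument is the usual one for search in few rounds: a small batch uncovers only a few more digits of $x$.

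**Lemma 6.** *A learner that uses $T$ batches and succeeds with probability at least $3/4$ on every $y_{x,z}$ needs a budget of at least $\frac12q^{\lfloor m/T\rfloor}$ labels.*

*Proof:* Choose $x\in\mathcal S_m$ and $z\in\{1,2\}$ uniformly and independently. Fix the learner's random choices, and let $Q$ be its budget. Put $s=\lfloor m/T\rfloor$. Say that batch $t$ *hits* if it contains a point whose highest $ts$ digits agree with those of $x$.

If batch $t$ does not hit, its answers are determined by the highest $ts$ digits of $x$. By induction, the highest $(t-1)s$ digits determine whether there was a hit before batch $t$. If there was none, they also determine batch $t$ itself.

The next $s$ digits are still uniform, so each query in that batch hits with conditional probability at most $q^{-s}$. Summing over the queries, the probability of any hit is at most $Qq^{-s}$.

Without a hit, $x$ is never queried and the run is the same for both values of $z$. The success probability is thus at most $\frac12+\frac12Qq^{-s}$. Averaging over the learner's random choices proves the lemma. ■

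**Theorem 4.** *Let*

$$\gamma=\max_{1\le j\le C}\frac{\log(\lfloor C/j\rfloor+1)}{\log(2+2^{1-j})}.$$

*Then $Q_T(C,r)\ge r^{\gamma/T}/(2(C+1)^2)$ for all $T\ge1$. Moreover, $\gamma\ge\log_3(C+1)$, and for $C\ge3$,*

$$\gamma\ge\log C-\log\lceil\log\log C\rceil-2.$$

*Proof:* We have $\lfloor m/T\rfloor=\lfloor T^{-1}\log_\lambda(r/2)\rfloor\ge T^{-1}\log_\lambda r-2$ and $q\le C+1$. Lemmas 5 and 6, with the best $j$, give the first claim.

Taking $j=1$ gives $\gamma\ge\log_3(C+1)$. For the last claim, take $j=\lceil\log\log C\rceil$. Since $\log\lambda\le1+2^{1-j}$ and $2^j\ge\log C$,

$$\gamma\ge(\log C-\log j)(1-2^{1-j})\ge\log C-\log j-2.\qquad■$$

Theorems 3 and 4 prove (1). Together with Theorem 1, they give the following picture.

**Corollary 1.**

- *For two classes, one batch of $2r$ labels suffices. For three classes, $Q_1$ lies between $\Omega(r^{1.26})$ and $O(r^{1.59})$, although $3r$ sequential labels suffice.*
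- *If $\min(C,r)\to\infty$ and $T=o(\log\min(C,r))$, then $Q_T(C,r)=r^{(1+o(1))(\log C)/T}$.*
- *A budget of $(Cr)^{O(1)}$ labels is achievable if and only if $T=\Omega(\log\min(C,r))$.*

*Proof:* The first item uses $\log_34>1.26$ and $\log3<1.59$. For the others, take logarithms in (1). Then use that $Q_T$ is nonincreasing in $T$ and that $\log C\log r/\log(Cr)=\Theta(\log\min(C,r))$. ■

## V. Conclusion

Disjointness alone lowers the cost of one-batch learning from exponential to quasi-polynomial. No selection rule, including those of the BMSAL family, can make that cost polynomial. A logarithmic number of batches does make it polynomial, and this order is optimal.

Two gaps remain. The polynomial-time algorithm uses $C^{O(\log^2r+\log C)}$ labels, whereas the optimum is $C^{(1+o(1))\log r}$, and we do not know whether the optimum can be reached efficiently. The exact exponent of $r$ for a fixed $C\ge3$ is also open. All results here concern error-free classification of noiseless data, and noisy pools would need a separate analysis.
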